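# Tight Bounds on the Merge Depth of Incremental Facility Location and k-Median

Claude

*Autonomous unpublished manuscript*

**Abstract.** An incremental clustering algorithm corrects its past decisions by merging clusters, and each merge moves some demands to another facility. Fotakis showed that merges reduce the ratio for Facility Location from $\Theta(\log n/\log\log n)$ to a constant. We determine how often a single demand has to move. For uniform facility costs and every $h\ge0$, we find, up to an absolute constant factor, the best ratio of algorithms that move each demand at most $h$ times. It is $\Theta((\log n/\log\log n)^{1/(h+1)})$ for fixed $h$, and it is bounded exactly when $h\ge(\log n)^{\Omega(1)}$. For $k$-Median with $\mu k$ medians and a sufficiently large constant ratio, $\Theta(\log n/\log\mu)$ moves are necessary and sufficient, provided that $k\ge\log n$, $8\le\mu\le\sqrt n/k$, and distances are unrestricted. The lower bounds hold on the real line, for randomized algorithms, and even if clusters may be split. The matching algorithms are deterministic, use only merges, work in every metric space, and do not know $n$.

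## 1 Introduction

Incremental clustering, introduced by Charikar et al. [5], allows an online algorithm one kind of correction: it may merge clusters. The result is a hierarchy, which is meant to be a stable description of a growing data set. The model does not limit the height of this hierarchy, so one demand may be handed from facility to facility many times. We ask how much of this movement is unavoidable.

In *Incremental Facility Location* and *Incremental $k$-Median*, points of a metric space, called demands, are revealed one by one. Each demand joins an existing cluster or starts a new one. A cluster has a facility, or median, whose location is fixed when the cluster is created. A merge closes one facility and transfers all its demands to another. The *assignment cost* is the sum of the distances from the demands to their current facilities. In Facility Location, the algorithm also pays $f$ for each currently open facility. In $k$-Median, it pays only the assignment cost, may keep $\mu k$ medians, and is compared with the best solution that has $k$ medians.

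An algorithm has *performance ratio* $\rho$ on $n$ demands if, after every sequence of at most $n$ demands, its expected cost is at most $\rho$ times the optimum for that sequence. It has *depth* $h$ if no demand is transferred by more than $h$ merges.

**Comparison to Algorithms with Recourse.** Our lower bounds apply to a wider class, which we call *reassigning algorithms*. These may open and close facilities anywhere and reassign individual demands at any time. They may know $n$ and the metric space. A demand counts as reassigned when the location of its facility changes. An incremental algorithm of depth $h$ reassigns each demand at most $h$ times.

**Previous Work.** Depth $0$ is Meyerson's Online Facility Location problem [16], whose optimal ratio is $\Theta(\log n/\log\log n)$ by a theorem of Fotakis [9]. With no restriction on depth, Fotakis [8] obtained a constant ratio for uniform facility costs. From this he derived a constant ratio for $k$-Median with $O(k)$ medians, answering a question of Charikar and Panigrahy [6]. Depth is not studied in [8]. To our knowledge, no super-constant lower bound for Facility Location was known for any $h\ge1$, and no algorithm of constant depth was known to beat the online ratio.

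**Related Work on Recourse.** Divéki and Imreh [7] allow facilities to move. Guo et al. [11] obtain ratio $1+\sqrt2+\epsilon$ for Facility Location with $O(\frac{\log n}{\epsilon}\log\frac1\epsilon)$ amortized reassignments. Bhattacharya et al. [2] obtain a constant ratio with polylogarithmic amortized recourse when demands may also leave. These guarantees are averages over all demands, and the algorithms are not restricted to merges. Gupta et al. [12] study limits on the recourse of each client in online metric matching. For $k$-Median, Lattanzi and Vassilvitskii [14] count changes to the set of medians, while [4, 17] restrict changes to cluster labels.

**Contribution.** Let $L=\log n/\log\log n$. For integers $c\ge0$, $h\ge-1$, and for real $x>0$ when $h\ge0$, define

$$N(c,h)=\binom{c+h+1}{h+1}-1,\qquad \kappa(x,h)=\min\{c\ge1: N(c,h)\ge x\}.$$

We prove that the optimal ratio for Facility Location with uniform costs and depth $h$ is $\Theta(\kappa(L,h))$, with constants independent of $h$ (Theorems 1 and 2). Explicitly (Section A.1),

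$$\kappa(L,h)=\begin{cases}\Theta\big((h+1)\,L^{1/(h+1)}\big)&\text{if } h+1\le\log L,\\[4pt] \Theta\Big(1+\dfrac{\log L}{\log(1+(h+1)/\log L)}\Big)&\text{if } h+1\ge\log L.\end{cases}\tag{1}$$

Thus one move per demand reduces the online ratio to its square root, and $\log\log n$ moves give ratio $\Theta(\log\log n)$. A constant ratio, as in [8], can be achieved with depth $(\log n)^\epsilon$ for any fixed $\epsilon>0$, but not with depth $(\log n)^{o(1)}$.

For $k$-Median the answer is different. Suppose that $k\ge\log n$ and $8\le\mu\le\sqrt n/k$. Any algorithm with $\mu k$ medians and any finite ratio can be forced to reassign the *average* demand $\Omega(\log n/\log\mu)$ times (Theorem 3). This construction uses exponentially large distances. Depth $O(\log n/\log\mu)$ suffices for an absolute constant ratio (Theorem 4). In this range, $O(k)$ medians therefore require depth $\Theta(\log n)$, so the reduction of $k$-Median to Facility Location in [8] cannot be made to preserve depth.

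Several ingredients come from earlier work. The binomial recurrence and the merge schedule are those of Bentley and Saxe [1] for making static data structures dynamic. The converging batches in Theorem 1 adapt the lower bounds of [9, 16]. Our algorithms take unsatisfied demands, configuration distance, the supported and inner/outer distinctions, and the use of phases from [8]. Their radii resemble those of Mettu and Plaxton [15]. The main new tool on the algorithmic side is Lemma 4, which bounds the assignment cost without reference to the order of the merges. It lets us choose the merges for their depth alone.

**Notation.** Logarithms are to base $2$, and $n\ge16$. Constants in asymptotic notation are absolute, except where a parameter is said to be fixed. We write $d$ for distance and $\mathrm{Ball}(x,r)$ for a closed ball. $\mathrm{OPT}$ is the optimal cost for the demands seen so far. Demands have unit weight and may share a location. Facilities may also share a location, and are then counted separately.

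## 2 A Lower Bound for Facility Location

**Theorem 1.** *Consider a randomized reassigning algorithm for Facility Location with uniform costs on the real line. Suppose that on every sequence of at most $n$ demands, each demand is reassigned at most $h$ times with probability at least $1/2$. Then its performance ratio is $\Omega(\kappa(L,h))$.*

**Preliminaries.** We have $N(0,h)=N(c,-1)=0$. For $c\ge1$ and $h\ge0$, Pascal's identity gives

$$N(c,h)=N(c,h-1)+1+N(c-1,h).\tag{2}$$

The increments $N(c,h)-N(c-1,h)$ are therefore at least $1$ and non-decreasing in $c$. Hence, for every positive integer $j$,

$$\kappa(x,h)\le\lceil x\rceil\qquad\text{and}\qquad\kappa(jx,h)\le j\,\kappa(x,h).\tag{3}$$

In the next lemma, $a(i,t)$ should be read as the facility of demand $i$ at time $t$.

**Lemma 1.** *Let $a(i,t)$, $1\le i\le t\le T$, be an array with rows $i$ and columns $t$ such that*

1. *each column contains at most $c$ different values;*
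2. *along each row, the value changes at most $h$ times;*
3. *$a(i,t)\ne a(j,t')$ whenever $j\le t'<i\le t$.*

*Then $T\le N(c,h)$.*

*Proof.* We use induction on $c+h$. If $c=0$ or $h=-1$, then $T=0$. Otherwise assume $T\ge1$. Let $\tau$ be the smallest index such that some row $j\le\tau$ is constant from column $\tau$ onwards. It exists because $T$ qualifies.

By minimality, every row $i<\tau$ changes after column $\tau-1$. The rows and columns before $\tau$ thus satisfy the hypotheses with $h-1$, and $\tau-1\le N(c,h-1)$.

The value $a(j,\tau)$ occurs in every column after $\tau$. By condition 3, it occurs in no row after $\tau$. The rows and columns after $\tau$ thus satisfy the hypotheses with $c-1$, and $T-\tau\le N(c-1,h)$. Now apply (2). □

**The Demand Sequence.** Let $f=1$. For an integer $\ell\ge1$, put $b=8\ell^2$ and $m=384\ell^5$. Choose $\xi_1,\dots,\xi_\ell$ independently and uniformly from $\{1,\dots,b\}$, and let

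$$x_i=\sum_{j\le i}3\xi_jm^{-j},\qquad I_i=[x_i-m^{-i},\,x_i+m^{-i}]\subseteq[-1,2].$$

In phase $i=1,\dots,\ell$, a batch of $bm^i$ demands arrives at $x_i$. There are at most $m^{\ell+1}$ demands in total, so we can take $\ell=\Omega(L)$. For bounded $n$, the theorem is trivial.

After phase $t$, a single facility at $x_t$ has assignment cost at most

$$\sum_{i\le t}bm^i\sum_{j>i}3bm^{-j}\le\frac{6\ell b^2}{m}=1.$$

Hence $\mathrm{OPT}\le2$ after every phase.

**The Proof of Theorem 1.** Let $K=\kappa(\ell/8,h)\le\ell$, and suppose that the ratio is less than $K/16$. Pick a uniformly random representative $u_i$ from each batch, independently of the algorithm. Call phase $i$ *cheap* if the algorithm's cost at its end is less than $K$. Call it *useful* if the following four events occur.

- *Phase $i$ is cheap.* By Markov's inequality, this fails with probability less than $1/8$.
- *No facility that was open at the end of an earlier cheap phase lies in $I_i$.* There are at most $\ell^2$ such facilities, and they are independent of $\xi_i$. Given $\xi_1,\dots,\xi_{i-1}$, the $b$ possible intervals $I_i$ are disjoint. So this fails with probability at most $1/8$.
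- *At the end of every cheap phase $t\ge i$, the facility of $u_i$ lies in $I_i$.* At each such time, at most $\ell m^i$ demands of batch $i$ are served from outside $I_i$. Over all such times, at most $\ell^2m^i$ of the $8\ell^2m^i$ demands are affected. So this fails with probability at most $1/8$.
- *The demand $u_i$ is reassigned at most $h$ times.* This fails with probability at most $1/2$.

Each phase is useful with probability greater than $1/8$. Fix an outcome with $T>\ell/8$ useful phases. For useful phases $i\le t$, let $a(i,t)$ be the location of the facility of $u_i$ at the end of phase $t$.

After renumbering, this array satisfies Lemma 1 with $c=K-1$. Condition 1 follows from the first event, condition 2 from the fourth, and condition 3 from the second and third. Hence $T\le N(K-1,h)<\ell/8$, a contradiction.

The ratio is therefore at least $\kappa(\ell/8,h)/16$, which is $\Omega(\kappa(L,h))$ by (3). □

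## 3 A Matching Algorithm for Facility Location

The algorithm $\mathrm{Chain}(h)$ (Fig. 1) keeps a growing set $W$ of *sites* and a set $X$ of *unsatisfied* demands. A site $w$ has a location, also denoted by $w$, a radius $r_w$, and a set $Q_w$ of demands. Sites serve only for bookkeeping and cost nothing. Define

$$g(x)=\min\Big\{32f,\ \min_{w\in W}\big(d(x,w)+4r_w\big)\Big\}.$$

This function is $1$-Lipschitz and never increases with time.

A site $w$ *covers* a younger site $v$ if $d(w,v)+4r_v\le4r_w$. The *parent* of $v$ is the youngest site that covers it, if there is one. Linking each site to its first child partitions $W$ into *chains*. Each chain opens its own facilities, and merges take place only within a chain.

```
W ← ∅;  X ← ∅
For each new demand u:
    /* Site rule */
    X ← X ∪ {u};  γ_u ← g(u);  Q ← X ∩ Ball(u, γ_u/32)
    if |Q|·γ_u/32 ≥ f then
        add to W a site w at u, with r_w ← γ_u/32 and Q_w ← Q
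        X ← X \ Q
        /* Facility rule */
        if w is the first child of some site, append w to that site's chain
        else start a new chain with w
        if the chain is new, or its newest facility is
           more than 8·r_w away from w, then
            open a facility of the chain at a point p ∈ Q_w
                minimizing Σ_{v ∈ Q_w} d(v,p)
            perform the merges prescribed by the chain's schedule
    /* Assignment */
    let w' ∈ W minimize d(u,w') + 4·r_{w'}
    assign u to the newest facility of the chain of w'
```

**Fig. 1.** The algorithm $\mathrm{Chain}(h)$.

The schedule $S(c,h)$ handles $N(c,h)$ consecutive facilities. It is empty if $c=0$ or $h=-1$. Otherwise, following (2), it has three parts:

1. Run $S(c,h-1)$.
2. When the next facility opens, merge into it all facilities left open by the first part.
3. Run $S(c-1,h)$ on the facilities that follow.

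By induction, $S(c,h)$ leaves at most $c$ facilities open after each step and transfers no demand more than $h$ times. Every merge is into the newest facility.

Each chain runs $S(1,h),S(2,h),S(4,h),\dots$ in succession. Facilities left open by a completed schedule stay open. A chain that has opened $t$ facilities has not gone beyond $S(c,h)$, where $c$ is the least power of two with $c\ge\kappa(t,h)$. It therefore has fewer than $4\kappa(t,h)$ open facilities.

**Theorem 2.** *For every $h\ge0$, $\mathrm{Chain}(h)$ is a deterministic polynomial-time incremental algorithm of depth at most $h$. For uniform facility costs in any metric space, its performance ratio on $n$ demands is $O(\kappa(L,h))$. It does not need to know $n$.*

**Preliminaries.** Fix a sequence of at most $n$ demands and any set $F^*$ of $k\ge1$ points, called *centers*. Let $c_u$ be the center nearest to $u$, let $d_u^*=d(u,c_u)$, and let $\mathrm{Asg}^*=\sum_ud_u^*$. A site $w$ is *supported* if no center lies within $2r_w$ of it. Lemmas 2–4 depend only on the site rule, and we use them again for $k$-Median.

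**Lemma 2.**

- (a) *The sets $Q_w$ are disjoint, $f/n\le r_w\le f$, and $31r_w\le\gamma_v$ for every $v\in Q_w$.*
- (b) *Once the site rule has been applied to $u$, some site $w$ satisfies $d(u,w)+4r_w\le\gamma_u$.*
- (c) *Covering is transitive. If $w$ covers $v$, then $r_v<r_w/4$.*
- (d) *If $w$ is older than $v$ and $d(w,v)\le2r_w+4r_v$, then $w$ covers $v$.*
- (e) *There are at most $\mathrm{Asg}^*/f$ supported sites.*

*Proof.* (a) The first two claims are immediate from the rule. Just before $w$ is created, $32r_w=g(w)\le d(w,v)+g(v)\le r_w+\gamma_v$.

(b) If $\gamma_u<32f$, this follows from the definition of $g$. Otherwise $u$ creates a site of radius $f$.

(c) Transitivity follows from the triangle inequality. Whenever $w$ is older than $v$, the definition of $r_v$ gives

$$32r_v\le d(w,v)+4r_w.\tag{4}$$

If $w$ covers $v$, this yields $36r_v\le8r_w$.

(d) By (4), $28r_v\le6r_w$. So $d(w,v)+4r_v\le2r_w+8r_v\le4r_w$.

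(e) If $w$ is supported, every $u\in Q_w$ has $d_u^*>r_w$. Since $|Q_w|\,r_w\ge f$, the set $Q_w$ contributes at least $f$ to $\mathrm{Asg}^*$. □

The *scale* of a demand $u$ is the number $r=2^j$, $j\in\mathbb Z$, with $r\le\gamma_u<2r$.

**Lemma 3.** *A set $B$ of demands of scale $r$ with diameter at most $r/32$ has at most $64f/r$ elements.*

*Proof.* Let $u$ be the last demand of $B$. Suppose that another $v\in B$ was placed in some $Q_w$ before $u$ arrived. Then $r_w<2r/31$ by Lemma 2(a), so

$$\gamma_u\le d(u,w)+4r_w\le r/32+5r_w<r,$$

a contradiction. Thus all of $B\setminus\{u\}$ is unsatisfied when $u$ arrives.

In particular, the last demand of $B\setminus\{u\}$, if there is one, created no site, although its set $Q$ contained $B\setminus\{u\}$. Hence $(|B|-1)\,r/32<f$. Since $r\le32f$, the lemma follows. □

The sum of the values $\gamma_u$ may exceed the optimum by a logarithmic factor. Nevertheless, any assignment that respects these values and uses few facilities is cheap.

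**Lemma 4.** *Let $y$ map some of the demands to a finite set $Y$ of points, with $d(u,y(u))\le2\gamma_u$. Then*

$$\sum_u d(u,y(u))=O\big(\mathrm{Asg}^*+f\,(k+|Y|)\big).$$

*Proof.* A demand $u$ of scale $r$ has $d(u,y(u))<4r$. Call it *outer* if $d_u^*>r/128$, and *inner* otherwise. The outer demands contribute at most $512\,\mathrm{Asg}^*$.

Order $P=F^*\cup Y$ by farthest-first traversal [10]. Let $\delta(p)$ be the distance from $p$ to the set of its predecessors, with $\delta=\infty$ for the first point. Put $P(x)=\{p\in P:\delta(p)>x\}$. Distinct points of $P(x)$ are more than $x$ apart, and every point of $P$ is within $x$ of $P(x)$. Define

$$D(p,r)=\max\{d(p,q):q\in P,\ d(p,q)\le5r\}.$$

Associate each inner demand $u$ of scale $r$ with a pair $(p,r)$, where $p\in P(r/128)$ and $d(c_u,p)\le r/128$. Then $d(u,p)\le r/64$. By Lemma 3, each pair receives at most $64f/r$ demands.

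Both $c_u$ and $y(u)$ belong to $P$ and lie within $5r$ of $p$. Hence $d(u,y(u))\le d_u^*+2D(p,r)$, and the inner demands contribute at most

$$\mathrm{Asg}^*+128f\sum_r\ \sum_{p\in P(r/128)}\frac{D(p,r)}{r}.$$

The double sum is at most $87|P|$ for every finite metric space $P$ (Proposition 1, Section A.2). □

**Facility Cost.** Now let $F^*$ be optimal, so that $\mathrm{OPT}=kf+\mathrm{Asg}^*$. We bound first the number of chains and then the number of facilities they open.

**Lemma 5.** *There are at most $\mathrm{OPT}/f$ chains.*

*Proof.* Each chain ends in a childless site. By Lemma 2(e), it suffices to show that at most $k$ childless sites are unsupported.

Suppose that one center lies within $2r_w$ of a site $w$ and within $2r_{w'}$ of a younger site $w'$. We show that $w$ has a child. Let $v$ be $w'$ or any ancestor of $w'$ younger than $w$. By transitivity, $d(v,w')\le4r_v-4r_{w'}$. Therefore

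$$d(w,v)\le 2r_w+2r_{w'}+4r_v-4r_{w'}\le2r_w+4r_v.$$

By Lemma 2(d), $w$ covers $v$. So $v$ has a parent, which is either $w$ or younger than $w$. Following parents from $w'$, we must reach $w$. □

**Lemma 6.** *The algorithm opens $O(L\cdot\mathrm{OPT}/f)$ facilities in total.*

*Proof.* Consider two consecutive facilities of a chain, opened for sites $w$ and $w'$. Let $p$ be the first of these facilities, and let $z$ be the location of the last site of the chain. The facility rule gives $d(p,w')>8r_{w'}$, and covering gives $d(z,w')\le4r_{w'}$. Thus $d(p,z)>4r_{w'}$.

Comparing $p$ with the point of $Q_w$ nearest to $z$ shows that $\sum_{u\in Q_w}d(u,p)\le2\sum_{u\in Q_w}d(u,z)$. Consequently,

$$4f\,\frac{r_{w'}}{r_w}\le|Q_w|\,d(p,z)\le3\sum_{u\in Q_w}d(u,z).$$

For $u\in Q_w$, we have $d(u,z)\le5r_w\le\gamma_u$. The sets $Q_w$ are disjoint, and there are at most $\mathrm{OPT}/f$ points $z$. Summing over all consecutive pairs in all chains and applying Lemma 4, we get

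$$\sum\frac{r_{w'}}{r_w}=O(\mathrm{OPT}/f).$$

Hence $O(L\cdot\mathrm{OPT}/f)$ pairs have $r_{w'}/r_w\ge1/L$. Radii decrease along a chain and stay in $[f/n,f]$, so each chain has at most $\log n/\log L=O(L)$ other pairs. Lemma 5 completes the proof. □

Let $F$ be the set of open facilities, and suppose that chain $i$ has opened $t_i$ facilities. By (3) and the last two lemmas,

$$|F|\le4\sum_i\kappa(t_i,h)\le4\kappa(L,h)\sum_i\Big\lceil\frac{t_i}{L}\Big\rceil=O\big(\kappa(L,h)\cdot\mathrm{OPT}/f\big).\tag{5}$$

**Assignment Cost.** Let $w$ be the site selected for $u$ in the assignment step. By Lemma 2(b), $d(u,w)+4r_w\le\gamma_u$.

Just after the facility rule is applied to $w$, the newest facility of its chain is within $8r_w$ of $w$. Any later facility of the chain is within $r_v$ of a site $v$ covered by $w$, and hence within $4r_w$ of $w$. The demand $u$ is only ever served by one of these facilities, so its cost never exceeds $d(u,w)+8r_w\le2\gamma_u$.

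Lemma 4, with $Y=F$, bounds the assignment cost by $O(\mathrm{OPT}+f|F|)$. Together with (5), this proves Theorem 2. □

## 4 Lower and Upper Bounds for k-Median

The construction of Section 2 already rules out constant depth for a constant ratio with $O(k)$ medians.

**Corollary 1.** *Let $n/k\ge16$ and $L'=\log(n/k)/\log\log(n/k)$. Suppose that a reassigning algorithm for $k$-Median on the line uses at most $\mu k$ medians, has ratio $\rho$ on $n$ demands, and reassigns each demand at most $h$ times. Then $\rho+\mu=\Omega(\kappa(L',h))$.*

*Proof.* Run the sequence of Section 2, built for $n/k$ demands, simultaneously in $k$ disjoint translates of $[-1,2]$. After each phase, $\mathrm{OPT}\le k$. Choose a translate uniformly at random. Define its cost as the assignment cost of its demands plus the number of medians inside it. The expected cost is at most $\rho+\mu$. The proof of Theorem 1, applied to this cost and these medians, gives $\rho+\mu\ge\kappa(\ell/8,h)/8$. □

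For large $k$ there is a stronger obstacle. As the optimum grows, groups of demands that once needed separate medians must share one, and this can be repeated at many nested levels.

**Theorem 3.** *Let $\mu,\rho\ge1$, let $b=\lceil16\mu\rceil+1$, and let $H$ be an integer with $1\le H\le k-1$. There is a sequence of $n_0\le kb^H$ demands on the real line with the following property. Every randomized reassigning algorithm that uses at most $\mu k$ medians and has ratio $\rho$ on $n_0$ demands makes at least $n_0H/4$ reassignments on this sequence, with probability at least $1/2$.*

*Proof.* Let $p=\lfloor k/(H+1)\rfloor$, $n_0=pb^H$, and $R=4\rho n_0^3$. Since $k\le4pH$,

$$\mu k\le pH(b-1)/4.\tag{6}$$

For $j\ge1$, let $\nu(j)\in\{1,b,b^2,\dots\}$ be the largest power of $b$ that divides $j$. Take points $x_0<x_1<\dots<x_{b^H-1}$ with

$$x_j-x_{j-1}=R^{\,j+\nu(j)}.$$

Place $p$ copies of this set on the line, separated by gaps of length $R^{b^H}$. In round $t=0,\dots,b^H-1$, one demand arrives at the point $x_t$ of each copy.

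*The optimum.* After round $t$, each copy has at most $H$ gaps longer than $R^t$ between consecutive demands. Indeed, for each of the $H$ possible values of $\nu(j)$, at most one $j\le t$ satisfies $j+\nu(j)>t$. Cutting at these gaps and between the copies leaves at most $p(H+1)\le k$ runs of demands. One median per run shows that $\mathrm{OPT}\le n_0^2R^t$.

By Markov's inequality and a union bound, with probability at least $1/2$ the algorithm's cost after every round $t$ is less than $R^{t+1}/2$. Fix such an execution.

*Blocks and zones.* A *block* is the set of demands of one copy with indices in an interval $[ab^i,(a+1)b^i)$, where $a$ is an integer and $0\le i\le H$. For $i<H$, its *parent* is the block of size $b^{i+1}$ containing it. Let $t(B)$ be the last index of a block $B$. The *zone* of $B$ is the set of points at distance less than $R^{t(B)+1}/2$ from the convex hull of $B$.

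The gaps adjacent to $B$ have length at least $R^{t(B)+1}$, so disjoint blocks have disjoint zones. After round $t(B)$, every demand of $B$ is served from the zone of $B$.

A block $B$ with parent $B'$ is *waiting* in round $t$ if $t(B)<t\le t(B')$. It is *vacated* if its zone contains no median at the end of some round in which it is waiting. Every demand of a vacated block is reassigned while that block is waiting. The blocks that contain a given demand have disjoint waiting periods. The number of reassignments is therefore at least $\sum_{B\text{ vacated}}|B|$.

*Counting.* The blocks waiting in round $t$ are pairwise disjoint, and their number is $p$ times the sum of the base-$b$ digits of $t$. Averaged over the rounds, this number is $pH(b-1)/2$. In any round, at most $\mu k$ of these blocks have a median in their zone.

By (6), there are thus at least $n_0H(b-1)/4$ pairs $(B,t)$ in which $B$ is waiting and its zone contains no median. A block $B$ waits for at most $(b-1)|B|$ rounds. Hence $\sum_{B\text{ vacated}}|B|\ge n_0H/4$. □

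If $n$ is large, $k\ge\log n$, and $8\le\mu\le\sqrt n/k$, we may take $H=\lfloor\log_b(n/k)\rfloor=\Omega(\log n/\log\mu)$. The next theorem matches this bound.

**Theorem 4.** *For every $k\ge1$ and $\mu\ge8$, there is a deterministic polynomial-time incremental algorithm for metric $k$-Median that uses at most $\mu k$ medians, has an absolute constant ratio, and has depth at most $2\log n/\log\lfloor\mu/4\rfloor$. It does not need to know $n$.*

Let $s=\lfloor\mu/4\rfloor\ge2$. The algorithm works in phases, and phase $i$ has a budget $\Lambda_i$. Phase $0$ keeps one cluster per demand location and ends when $k+1$ locations have appeared. Let $\Lambda_0$ be the smallest distance between two of them. Then $0<\Lambda_0\le\mathrm{OPT}$.

**A Single Phase.** Phase $i\ge1$ runs the site rule afresh on its own demands, with $f=\Lambda_i/(sk)$. Every new site $v$ gets a median at its location. At that moment, each open median $w$ of the phase that covers $v$ and satisfies $r_v\le2^{-s}r_w$ is merged into $v$. A demand $u$ joins the open median $w$ of the phase that minimizes $d(u,w)+4r_w$. The phase ends once it has more than $2sk$ open medians.

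**Lemma 7.** *During phase $i\ge1$, each of its demands moves at most $(\log n)/s$ times, and their total assignment cost is $O(\mathrm{OPT}+\Lambda_i)$. If the phase ends, then $\mathrm{OPT}>\Lambda_i$.*

*Proof.* Each move divides the radius by at least $2^s$, and radii lie in $[f/n,f]$. This proves the first claim.

Let $F^*$ be an optimal set of $k$ medians. On the demands of the phase, $\mathrm{Asg}^*\le\mathrm{OPT}$. A merge from $w$ to $v$ satisfies $d(x,v)+4r_v\le d(x,w)+4r_w$ for every $x$. So the minimum of this expression over all sites is attained at an open median, and by Lemma 2(b) the cost of $u$ never exceeds $\gamma_u$. Lemma 4, with $|Y|\le2sk+1$, gives the second claim.

Fix a center $c$, and consider the open medians $w$ with $d(w,c)\le2r_w$. By Lemma 2(d), each of them covers all the younger ones, so their radii decrease by a factor greater than $4$ at each step. The oldest was not merged into the youngest, so these two radii differ by a factor less than $2^s$. There are thus at most $s$ such medians.

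By Lemma 2(e), the phase has at most $sk+\mathrm{OPT}/f$ open medians. This exceeds $2sk$ only if $\mathrm{OPT}>\Lambda_i$. □

**Combining the Phases.** The demands of completed phases are partitioned into at most $k$ *groups*. A group $G$ is a union of clusters, and the median of one of these clusters is its *anchor* $z_G$. The *level* of $G$ is $\lfloor\log_s|G|\rfloor$, where $|G|$ counts demands. We unite groups after every phase, but move a demand only when the level of its group rises. This is union by size with base $s$, in the spirit of Blum's set-union trees [3].

When phase $i\ge0$ ends, each of its clusters becomes a group. Let

$$V_i=\sum_G\sum_{u\in G}d(u,z_G).$$

Run a deterministic polynomial-time constant-factor approximation for weighted metric $k$-Median [15] on the anchors, with weights $|G|$. Let $E_i$ be the cost of its solution. By the triangle inequality, the optimal centers serve the weighted anchors at cost at most $V_i+\mathrm{OPT}$. Restricting the centers to anchors loses at most a factor of $2$. Thus $E_i=O(V_i+\mathrm{OPT})$.

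For each center $y$ of this solution, unite the groups assigned to $y$ into a group $U$, and do the following.

1. If one constituent contains more than half of $U$, let $z_U$ be its anchor. Otherwise, let $z_U$ be the constituent anchor nearest to $y$.
2. For every constituent whose level is lower than that of $U$, merge its clusters into the cluster of $z_U$.

Finally, set $\Lambda_{i+1}=2\Lambda_i+V_i+3E_i$.

**Lemma 8.** *A group $U$ of level $j$ consists of at most $2|U|/s^j-1<2s-1$ clusters.*

*Proof.* The claim holds for a single cluster. Suppose that $U$ has just been formed, and call a constituent *large* if its level is $j$. The clusters of $U$ are those of its large constituents, plus one more if $z_U$ comes from a constituent that is not large.

If there is no large constituent, $U$ has one cluster. If there are at least two, induction gives at most $2|U|/s^j-2+1$ clusters. Suppose that there is exactly one, $G$. If $z_U$ comes from $G$, induction applies directly. Otherwise $|U|\ge2|G|\ge|G|+s^j$, and the number of clusters is at most $2|G|/s^j\le2|U|/s^j-2$. □

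**The Proof of Theorem 4.** By Lemma 8, there are at most $(2s-1)k+2sk+1\le\mu k$ medians. After its own phase, a demand moves only when the level of its group rises. The depth is therefore at most $(\log n)/s+\log_sn\le2\log_sn$.

To bound the cost, let $E_U$ be the part of $E_i$ incurred by the constituents of $U$. Both choices of anchor satisfy $|U|\,d(z_U,y)\le2E_U$. Hence, after regrouping, the total distance $V_i'$ from the demands to their anchors satisfies

$$V_i'\le V_i+3E_i\le\Lambda_{i+1}.$$

At the end of phase $i$, we have $\Lambda_i\le\mathrm{OPT}$. Also $V_0=0$, and for $i\ge1$, Lemma 7 gives

$$V_i\le V'_{i-1}+O(\mathrm{OPT}+\Lambda_i)=O(\mathrm{OPT}),$$

because $V'_{i-1}\le\Lambda_i$. Thus $\Lambda_{i+1}=O(\mathrm{OPT})$, with a constant independent of $i$ and $s$.

Now consider any time in phase $i+1$. The median of a demand from a completed phase was the anchor of its group just before or just after some regrouping. Since the budgets at least double, these demands cost at most

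$$\sum_{j\le i}(V_j+V_j')\le2\sum_{j\le i}\Lambda_{j+1}\le4\Lambda_{i+1}.$$

The remaining demands cost $O(\mathrm{OPT}+\Lambda_{i+1})$ by Lemma 7. The total is $O(\mathrm{OPT})$. □

## 5 Open Problems

Our bounds for $k$-Median do not match for small $k$, for example constant $k$. Since Theorem 3 uses exponentially large distances, the best depth for polynomially bounded distances is also open. For Facility Location, we do not know whether the ratio $O(\kappa(L,h))$ can be achieved with non-uniform facility costs. Finally, both algorithms may store all the demands, and it would be useful to obtain the same depths in small space.

## A Appendix

### A.1 The Proof of Estimate (1)

Put $q=h+1$. Then $\kappa=\kappa(L,h)$ is the least $c$ with $\binom{c+q}{q}\ge L+1$. We use the standard bounds

$$(1+c/q)^q\le\binom{c+q}{q}\le\big(e(1+c/q)\big)^q,$$

and the same bounds with $c$ and $q$ exchanged.

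*Case $q\le\log L$.* The choice $c=\lceil q(L+1)^{1/q}\rceil$ suffices, which gives the upper bound. Conversely, $\kappa+q\ge qL^{1/q}/e$. Moreover, $e(1+q/\kappa)\ge L^{1/\kappa}\ge2^{q/\kappa}$, which forces $q<4\kappa$. Hence $\kappa\ge qL^{1/q}/(5e)$.

*Case $q\ge\log L$.* Put $t=q/\log L\ge1$ and $c_0=\log L/\log(1+t)\le\log L$. The function $(1+q/c)^c$ increases with $c$, and at $c_0$ it is at least $(1+t)^{c_0}=L$. Thus $\kappa\le c_0+2$. Conversely, $y=(\log L)/\kappa$ satisfies

$$2^y\le e(1+ty)\le e(1+t)(1+y).$$

Hence $y=O(\log(1+t))$. Since also $\kappa\ge1$, we obtain $\kappa=\Omega(1+c_0)$. □

### A.2 The Sum over Scales in Lemma 4

The following bound is a weighted form of the fact that compressed net-trees have linear size [13]. It plays the role that the hierarchical decomposition plays in [8].

**Proposition 1.** *In the notation of Lemma 4, with $r$ ranging over all powers of two,*

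$$\sum_r\ \sum_{p\in P(r/128)}\frac{D(p,r)}{r}\le87\,|P|.$$

*Proof.* First consider the terms with $\delta(p)\le16r$. For a fixed $p$, they have $\delta(p)/16\le r<128\,\delta(p)$, which allows $11$ values of $r$. Each term is at most $5$, so these terms total at most $55|P|$.

Now consider a term with $\delta(p)>16r$ and $D=D(p,r)>0$. Choose $q\in P$ with $d(p,q)=D$, and choose $q'\in P(D/2)$ with $d(q,q')\le D/2$. Then

$$0<D/2\le d(p,q')\le3D/2<8r.$$

Any two distinct points satisfy $\min\{\delta(p),\delta(q')\}\le d(p,q')$, so $\delta(q')<8r$. Also $D<2\delta(q')$. Charge the term, which is less than $2\delta(q')/r$, to the pair $(q',r)$.

Points of $P(16r)$ are more than $16r$ apart, so each pair $(q',r)$ is charged at most once. The total charge to a point $q'$ is therefore at most

$$\sum_{r>\delta(q')/8}\frac{2\delta(q')}{r}\le32.$$

Adding the two contributions gives $87|P|$. □
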